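# A Short Proof of Convergence for Lemke's Method of Quadratic Programming

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that Lemke's 1962 algorithm finds, in finitely many iterations, the minimum of a convex quadratic function of $n$ non-negative variables, provided the function is bounded below on the orthant. Arithmetic is exact, every admissible choice of pivots is allowed, and neither strict convexity nor non-degeneracy is assumed. One count replaces the original analysis of successive cases, and steps of length zero are handled by watching a single index. The count shows that there are fewer than $(n+1)2^n$ iterations. A degenerate example is worked out.

## 1. Introduction

Let $Q_0$ be a symmetric positive definite matrix of order $m$, and let $A$ be an $m\times n$ matrix. The problem is to minimize

$$\varphi(x)=-a^Tx+\tfrac12x^TQ_0x\quad\text{subject to}\quad A^Tx\le d_0. \tag{1}$$

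Following Theil and van de Panne [10], Lemke [9] starts from the unconstrained minimizer $x_0=Q_0^{-1}a$. He passes to a convex quadratic problem in the non-negative multipliers, and solves it by an exchange algorithm related to that of Beale [2]. His main theorem is that the algorithm reaches an optimum in finitely many iterations whenever the minimum of the multiplier problem is finite, even if that problem is singular or degenerate.

Lemke's proof distinguishes four kinds of iteration. It uses the pivot formulas to determine which kinds can follow which, and so shows that a strict decrease must eventually occur. We prove the same theorem, for the same algorithm, without the pivot formulas and without this analysis. The main observation is that an index blocking the departure from a stationary point of a face has gradient component zero. Only indices with negative gradient component are ever released, so this index stays restricted until the point moves.

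Section 2 recalls the transformation. Section 3 states the algorithm and proves its convergence, Section 4 gives an example, and Section 5 compares the proof with earlier ones. Only elementary linear algebra is assumed.

## 2. Initial Transformation

As in [9] (see also Dorn [5]), put $Q=A^TQ_0^{-1}A$ and $d=d_0-A^Tx_0$. The derived problem is to minimize

$$f(y)=d^Ty+\tfrac12y^TQy\quad\text{subject to}\quad y\ge0. \tag{2}$$

Write $z=d+Qy$ for the gradient of $f$. The algorithm looks for a pair satisfying the Kuhn–Tucker conditions

$$y\ge0,\qquad z\ge0,\qquad y^Tz=0. \tag{3}$$

For any symmetric non-negative definite $Q$, such a $y$ solves (2), since every $y'\ge0$ satisfies $f(y')-f(y)\ge z^T(y'-y)=z^Ty'\ge0$.

When the data come from (1), such a pair also solves (1). Put $x=x_0-Q_0^{-1}Ay$. Then $d_0-A^Tx=z\ge0$, so $x$ is feasible, and every feasible $x'$ satisfies

$$\varphi(x')-\varphi(x)\ge-(Ay)^T(x'-x)=y^T(d_0-A^Tx')-y^Tz\ge0.$$

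Finally, if (1) has a feasible point $x'$, then $f$ is bounded below on the orthant. Indeed $d\ge A^T(x'-x_0)$, so for $y\ge0$ and $u=Ay$ we have $f(y)\ge(x'-x_0)^Tu+\frac12u^TQ_0^{-1}u$, and $Q_0^{-1}$ is positive definite.

It therefore suffices to reach (3) whenever $f$ is bounded below on the orthant. For this we need only the symmetry of $Q$.

## 3. The Algorithm

### Preliminaries

The algorithm carries a point $y\ge0$ and a non-singular matrix $B$ with columns $b_1,\dots,b_n$. Each column is marked *restricted* or *free*. A restricted column is a unit vector $e_j$ for which $y_j=0$. We put

$$W=\{j: e_j\text{ is a restricted column of }B\},$$

so that $y$ vanishes on $W$. The $i$th row of $B^{-1}$, written as a column, is denoted by $b^i$. At the start $y=0$, $B=I$, and every column is restricted.

### One Iteration

*Choice of position.* Compute $w=B^{-1}z$, so that

$$z=\sum_i w_ib_i. \tag{4}$$

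- **Case I.** If $w_r\neq0$ for some free column $b_r$, choose any such $r$.
- **Case II.** Otherwise, if $w_r<0$ for some restricted column $b_r$, choose any such $r$.

If neither case applies, stop.

*The step.* Put $p=-(\operatorname{sgn}w_r)\,b^r$. Then

$$p^Tb_i=0\quad(i\ne r),\qquad p^Tz=-|w_r|<0. \tag{5}$$

Let

$$\alpha=\frac{|w_r|}{p^TQp},\qquad \beta=\min_{j:\,p_j<0}\frac{y_j}{-p_j}, \tag{6}$$

with $\alpha=\infty$ if $p^TQp\le0$, and $\beta=\infty$ if $p\ge0$. If both are infinite, stop. Otherwise put $t=\min(\alpha,\beta)$, and replace $y$ by $y+tp$ and $z$ by $z+tQp$.

*The exchange.*

- If $\alpha<\beta$, the iteration is **unblocked**. Replace $b_r$ by the free column $Qb^r=\pm Qp$.
- If $\beta\le\alpha$, the iteration is **blocked**. Replace $b_r$ by the restricted column $e_k$, where $k$ is any index attaining the minimum in (6).

The new data are of the required form. The retained columns are orthogonal to $p$ and the new one is not, so $B$ remains non-singular. Since $t\le\beta$, the point remains non-negative. By (5), $y_j$ stays zero for each retained restricted column $e_j$, and a blocked step makes $y_k$ zero.

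For non-negative definite $Q$ this is the iteration of [9]. In the notation used there, $t=|\theta|$, and, when $Qp\ne0$, $\alpha=|\theta_0|$ and $\beta/\alpha=t_0$. The unblocked iterations are Lemke's Cases Ia and IIa, and the blocked ones are Ib and IIb. Columns are marked according to his rule for updating the set $R$.

### Proof of Convergence

**Theorem.** *Let $Q$ be a symmetric matrix of order $n$, and let $d$ be arbitrary. In exact arithmetic, and for all admissible choices of $r$ and $k$, the algorithm stops after fewer than $(n+1)2^n$ completed iterations. It ends either with a pair satisfying (3), or with a ray in the orthant along which $f\to-\infty$.*

*In particular, if $Q$ is non-negative definite and $f$ is bounded below on the orthant, the final $y$ solves (2). If the data come from a feasible problem (1), then $x_0-Q_0^{-1}Ay$ solves (1).*

*Proof.* Three facts can be read off from the iteration.

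**(A)** *An iteration strictly decreases $f$ unless $t=0$, and in that event it is blocked.* Indeed $t\le\alpha$ gives

$$f(y+tp)-f(y)=-t|w_r|+\tfrac12t^2p^TQp\le-\tfrac12t|w_r|,$$

and an unblocked iteration has $t=\alpha>0$.

**(B)** *Outside Case I, $z$ vanishes off $W$. A Case II iteration removes one index $j$ from $W$, and this index has $z_j<0$. A Case I iteration removes none.* Indeed, outside Case I the sum (4) involves only restricted columns, so its coefficients are components of $z$.

**(C)** *A blocked iteration adds to $W$ an index $k$ that was not in $W$ when the iteration began. An unblocked iteration adds none.* Indeed $p_k<0$, whereas a restricted column $e_j$ has $p_j=0$ if it is retained and $p_j=1$ if it is replaced.

Suppose the algorithm stops because neither case applies. Then $z$ vanishes off $W$ and is non-negative on $W$, while $y$ vanishes on $W$, so (3) holds. If it stops because $\alpha=\beta=\infty$, then $p\ge0$, $p^TQp\le0$ and $p^Tz<0$, so $y+tp$, $t\ge0$, is the required ray. The last two assertions of the theorem then follow from Section 2.

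It remains to count the iterations. We use two lemmas.

**Lemma 1.** *At most $n$ consecutive iterations are unblocked.*

**Lemma 2.** *No two Case II iterations begin with the same set $W$.*

In Case II the set $W$ is non-empty, so by Lemma 2 there are at most $2^n-1$ such iterations. Since $W$ starts as the whole index set, additions to it can never outnumber removals. By (B) and (C), at most $2^n-1$ iterations are therefore blocked. These separate the unblocked iterations into at most $2^n$ runs, each of length at most $n$ by Lemma 1. The total is at most $2^n-1+n2^n$. ∎

### Proof of Lemma 1

Consider an unblocked iteration with position $r$ and direction $p$. By (5) and $t=\alpha$, it leaves the data in the following state:

$$b_r=\pm Qp,\quad\text{and } z \text{ and all the other columns are orthogonal to } p. \tag{7}$$

In this state, multiplying (4) by $p^T$ gives $w_r=0$, because $p^TQp>0$. The next iteration therefore chooses another position. By (5) its direction $p'$ is orthogonal to $b_r$, so by symmetry $Qp'$ is orthogonal to $p$. If that iteration is unblocked, it adds a multiple of $Qp'$ to $z$ and brings in the column $\pm Qp'$, so (7) persists.

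Hence no position is chosen twice in a run of unblocked iterations, and there are only $n$ positions. ∎

### Proof of Lemma 2

Suppose two Case II iterations begin with the same $W$, the earlier at $y,z$ and the later at $y',z'$. Both points vanish on $W$, and by (B) both gradients vanish off $W$. Since $f$ is quadratic,

$$f(y')-f(y)=\tfrac12(z+z')^T(y'-y)=0.$$

By (A), every step leading from $y$ to $y'$ has $t=0$. Thus the gradient is $z$ throughout, and the earlier iteration is blocked. By (C) it adds an index $k\notin W$, and so $z_k=0$. By (B), none of the intervening iterations can remove $k$. The later iteration therefore begins with $k\in W$, a contradiction. ∎

## 4. An Example

The following positive definite problem shows that steps of length zero do occur:

$$Q=\begin{bmatrix}1&0&1&0\\0&1&1&1\\1&1&3&1\\0&1&1&2\end{bmatrix},\qquad d^T=(-1,-1,-3,-2).$$

We always take the least admissible $r$ and $k$. The table gives $y$, $z$ and $W$ at the beginning of each iteration.

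| No. | $y$ | $z$ | $W$ | Case | $r$ | $p$ | $t$ | Blocked by |
|---|---|---|---|---|---|---|---|---|
| 1 | $(0,0,0,0)$ | $(-1,-1,-3,-2)$ | $\{1,2,3,4\}$ | II | 1 | $(1,0,0,0)$ | $1$ | none |
| 2 | $(1,0,0,0)$ | $(0,-1,-2,-2)$ | $\{2,3,4\}$ | II | 2 | $(0,1,0,0)$ | $1$ | none |
| 3 | $(1,1,0,0)$ | $(0,0,-1,-1)$ | $\{3,4\}$ | II | 3 | $(-1,-1,1,0)$ | $1$ | $k=1$ |
| 4 | $(0,0,1,0)$ | $(0,0,0,-1)$ | $\{1,4\}$ | II | 4 | $(0,-1,0,1)$ | $0$ | $k=2$ |
| 5 | $(0,0,1,0)$ | $(0,0,0,-1)$ | $\{1,2\}$ | I | 1 | $(0,0,-1,1)$ | $\frac13$ | none |
| 6 | $(0,0,\frac23,\frac13)$ | $(-\frac13,0,-\frac23,-\frac23)$ | $\{1,2\}$ | I | 2 | $(0,0,\frac13,\frac23)$ | $\frac25$ | none |
| 7 | $(0,0,\frac45,\frac35)$ | $(-\frac15,\frac25,0,0)$ | $\{1,2\}$ | II | 3 | $(1,0,-\frac25,\frac15)$ | $\frac13$ | none |

The algorithm stops at $y=(\frac13,0,\frac23,\frac23)$, with $z=(0,\frac13,0,0)$ and $f=-\frac{11}6$.

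A tie in iteration 3 leaves $y_2$ zero but unrestricted, and iteration 4 cannot move. The index it brings in has $z_2=0$, as in the proof of Lemma 2. The unblocked iterations 5, 6 and 7 use distinct positions, as in the proof of Lemma 1, although they do not all belong to the same case.

## 5. Discussion

The closest earlier proof is Lemke's, and we know of no other for this algorithm. The present proof is shorter in three places.

1. **Zero steps.** In [9] the multipliers are recomputed after a zero step in Case IIb, to show that Case I must follow. The number of free columns is then tracked through the possible continuations, and a return to zero free columns has to be excluded. Here all of this is replaced by the remark that $z_k=0$.
2. **Unblocked steps.** In [9] the rows of $B^{-1}$ and the components of $w$ are followed through their updating formulas. Here one checks only that certain vectors stay in a fixed hyperplane, and Cases I and II are treated together.
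3. **The count.** Removal from $W$ depends only on the case, and addition to $W$ depends only on blocking. Comparing the two totals makes it unnecessary to prove separately that Case II recurs or that $f$ eventually decreases.

The count uses neither convexity nor the existence of a minimum. Convexity is needed only to pass from (3) to optimality, and for indefinite $Q$ we claim no more than a Kuhn–Tucker pair or an unbounded ray. We do not claim that the bound is sharp.

Short termination proofs are known for related active-set methods, among them those of Lawson and Hanson [8], Wolfe [11], Goldfarb and Idnani [6], and Dax [4]. Arnström, Bemporad and Axehill [1] work directly with (2) and appeal to the standard arguments. These methods obtain their steps by solving a subproblem on the whole current face, and the usual proof establishes strict improvement from one face optimum to the next. Lemke's algorithm searches along a single row of $B^{-1}$ and may take several steps on one face, as in iterations 5 and 6 above, so those proofs do not apply to it as they stand.

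The transformation and the algorithm are taken from [9]. The two principles behind the proof, that there are finitely many faces and that successive unblocked directions are conjugate, are used by Beale [2] and Lemke [9]. In particular, Lemma 1 reworks Lemke's conjugacy argument. For conjugate directions in general see Hestenes and Stiefel [7], and for their use in reaching a stationary point of a quadratic program see Best and Ritter [3]. What is offered here is the argument with the blocking index in Lemma 2, the form (7) of the conjugacy argument, and the count that joins them.

## References

1. Arnström, D., A. Bemporad and D. Axehill, "A Dual Active-Set Solver for Embedded Quadratic Programming Using Recursive $LDL^T$ Updates," arXiv:2103.16236 (2021).
2. Beale, E. M. L., "On Minimizing a Convex Function Subject to Linear Inequalities," *Journal of the Royal Statistical Society*, Series B, Vol. 17, pp. 173–184 (1955).
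3. Best, M. J. and K. Ritter, "An Effective Algorithm for Quadratic Minimization Problems," Technical Summary Report 1691, Mathematics Research Center, University of Wisconsin (1976).
4. Dax, A., "An Elementary Proof of Farkas' Lemma," *SIAM Review*, Vol. 39, No. 3, pp. 503–507 (1997).
5. Dorn, W. S., "Duality in Quadratic Programming," *Quarterly of Applied Mathematics*, Vol. 18, No. 2 (1960).
6. Goldfarb, D. and A. Idnani, "A Numerically Stable Dual Method for Solving Strictly Convex Quadratic Programs," *Mathematical Programming*, Vol. 27, pp. 1–33 (1983).
7. Hestenes, M. R. and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," *Journal of Research of the National Bureau of Standards*, Vol. 49, pp. 409–436 (1952).
8. Lawson, C. L. and R. J. Hanson, *Solving Least Squares Problems*, Prentice-Hall (1974), Chapter 23.
9. Lemke, C. E., "A Method of Solution for Quadratic Programs," *Management Science*, Vol. 8, No. 4, pp. 442–453 (1962).
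10. Theil, H. and C. van de Panne, "Quadratic Programming as an Extension of Classical Quadratic Maximization," *Management Science*, Vol. 7, No. 1 (1960).
11. Wolfe, P., "Finding the Nearest Point in a Polytope," *Mathematical Programming*, Vol. 11, pp. 128–149 (1976).
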